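# Exact uncertainty sets for robust counterpart optimization: the critical violation probability of asymmetric log-concave distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

An *a priori* probabilistic bound sizes an uncertainty set so that the robust counterpart implies a chance constraint. We ask when some uncertainty set makes the two equivalent. For a linear constraint whose parameters have a log-concave density, we show that there is a critical level $\epsilon^*$: an exact set exists if and only if the permitted violation probability is at most $\epsilon^*$. At every higher level, feasibility of systems of such constraints is NP-hard.

For independent log-concave parameters we prove $c\,\alpha/\kappa\le\epsilon^*\le\alpha$ in every dimension. Here $\alpha$ is the least probability that a parameter lies to one side of its mode, $\kappa$ measures the asymmetry of the moment generating functions, and $c$ is an absolute constant. The order $\alpha/\kappa$ cannot be improved. If each parameter is triangular or symmetric, then $\epsilon^*=\alpha$ whenever $\alpha$ is below an absolute constant. We also characterize the finite families of log-concave marginals whose critical level stays positive as the dimension grows. Any failure already occurs with three parameters.

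## 1. Introduction

Robust optimization replaces an uncertain constraint by the requirement that it hold throughout an uncertainty set. Ben-Tal and Nemirovski (2000) and Bertsimas and Sim (2004) related the size of this set to the probability of violation. Guzman, Matthews and Floudas (2017) tightened such bounds for known distributions and extended them to asymmetric ones, with the triangular distribution as their main example. Asymmetry is also treated by Nemirovski and Shapiro (2006), Chen et al. (2007) and Natarajan et al. (2008). These methods generally exclude some decisions that meet the required probability. This article asks when that conservatism can be removed altogether.

An exact set exists precisely when the quantile of the uncertain term is convex in the decision. At levels $\epsilon\le1/2$, this holds for normal parameters (Kataoka, 1963; van de Panne and Popp, 1963). It also holds for all *symmetric* log-concave parameters (Lagoa et al., 2005; Bobkov, 2010), a result that originates in the floating body theorem of Meyer and Reisner (1991).

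Less is known without symmetry. Convexity at small levels has been established for separable constraints (Henrion and Strugarek, 2008) and for certain skewed generalized hyperbolic models (Zhang and Lisser, 2025, 2026). Leichtweiss (1986) proved it for the uniform distribution on a fixed smooth convex body of positive curvature. Nagy et al. (2019) survey the related theory of floating bodies and halfspace depth.

These are sufficient conditions. We obtain conditions that are also necessary, together with two-sided estimates. All our results concern individual linear constraints and log-concave densities.

1. The levels admitting an exact set form an interval $(0,\epsilon^*]$, possibly empty, even for dependent parameters (Theorem 1). Above $\epsilon^*$, feasibility is NP-hard (Proposition 2).
2. For independent parameters, $c\,\alpha/\kappa\le\epsilon^*\le\alpha$ (Theorem 3). The densities may have jumps and flat pieces.
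3. For independent parameters that are each triangular or symmetric, and for $\epsilon$ below an absolute constant, an exact set exists if and only if $\epsilon\le\alpha$ (Theorem 4).
4. We classify the finite families of marginals with a positive dimension-free critical level (Theorem 5). Uniform parameters have one, and so do gamma parameters of a fixed shape greater than one. Together they admit no exact set at any level.

The constants in items 2 and 3 are small, and we do not compute them. Theorem 6 gives an explicit level for Lipschitz densities. For the asymmetric triangular distribution of Guzman et al., it covers every $\epsilon\le1.5\%$ in every dimension.

Section 2 gives the background and Section 3 the main results. Section 4 treats computation, Section 5 gives a comparison, and Section 6 concludes. The lemmas are proved in Appendix A.

## 2. Background

### 2.1. Modeling considerations

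After nominal terms and perturbation amplitudes are absorbed into $b$ and $x$, an uncertain linear constraint reads $x\cdot\xi\le b$. Both $x\in\mathbb R^n$ and $b$ are affine in the decisions. Throughout, $n\ge2$ and $\xi$ has a log-concave density on $\mathbb R^n$.

For $0<\epsilon<1$ and $x\ne0$, define $q_\epsilon(x)$ by $\Pr\{x\cdot\xi>q_\epsilon(x)\}=\epsilon$, and put $q_\epsilon(0)=0$. This function is continuous and positively homogeneous, and

$$\Pr\{x\cdot\xi>b\}\le\epsilon\iff q_\epsilon(x)\le b.\tag{1}$$

### 2.2. Uncertainty sets

The robust counterpart for a closed convex set $U$ is $\sup_{u\in U}u\cdot x\le b$. Call $U$ *safe* at level $\epsilon$ if this constraint implies (1) for all $(x,b)$. Call it *exact* if the two are equivalent for all $(x,b)$. Coefficients of both signs are allowed in these definitions.

Exactness means that $q_\epsilon$ is the support function of $U$. An exact set therefore exists if and only if $q_\epsilon$ is convex. It is then

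$$U_\epsilon=\{u:\ u\cdot x\le q_\epsilon(x)\ \text{for all }x\},$$

and it is contained in every safe set.

### 2.3. Log-concave distributions

Marginals and convolutions of log-concave functions are log-concave (Prékopa, 1973). Let $Z$ be a centered log-concave variable with density $g$ and standard deviation $\sigma$. We use four standard facts (see Lovász and Vempala, 2007, Section 5).

- **(F1)** $1/(\sqrt{12}\,\sigma)\le\sup g\le1/\sigma$.
- **(F2)** Both tail functions of $Z$ are log-concave, and both are at least $1/e$ at $0$.
- **(F3)** $g(t)\ge(\sup g)\min\{\Pr\{Z<t\},\Pr\{Z>t\}\}$.
- **(F4)** $\|Z\|_4\le C\sigma$ for an absolute constant $C$.

Let $(S,Y)$ have a log-concave density $\varphi$ in the plane, and let $J$ be the interior of the support of $S$. For $t\in J$, put

$$p(t)=\int\varphi(t,y)\,dy,\qquad A(t)=\min_c\int(y-c)^2\varphi(t,y)\,dy=p(t)\operatorname{Var}(Y\mid S=t).$$

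Lemma 2 shows that $A$ is log-concave. Its smallest mode is

$$\tau=\inf\{t\in J:\ D^+\ln A(t)\le0\},$$

where $D^\pm$ denote one-sided derivatives and $\tau=\sup J$ if the set is empty. In particular, $\tau\le t_2$ whenever $t_1<t_2$ lie in $J$ and $A(t_1)\ge A(t_2)$. For linearly independent $x,v$, we write $p_x$ and $\tau(x,v)$ when $(S,Y)=(x\cdot\xi,v\cdot\xi)$.

Call $\varphi$ *regular* if it is the convolution of a log-concave density with a nondegenerate Gaussian density. Then $\varphi$ is positive and smooth, it and its derivatives decay exponentially, and $-\ln\varphi$ has bounded Hessian.

## 3. Exact uncertainty sets for known probability distributions

### 3.1. General log-concave distributions

Define the *critical level*

$$\epsilon^*(\xi)=\inf\big\{\Pr\{x\cdot\xi>\tau(x,v)\}:\ x,v\text{ linearly independent}\big\}.\tag{2}$$

**Theorem 1.** *Let $\xi$ have a log-concave density. An exact uncertainty set exists at level $\epsilon\in(0,1)$ if and only if $\epsilon\le\epsilon^*(\xi)$.*

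*Proof.* First let $(S,Y)$ have a regular density, and let $Q(s)$ be the upper $\epsilon$-quantile of $S+sY$. Differentiating $\Pr\{S+sY>Q(s)\}=\epsilon$ gives

$$\int(y-Q'(s))\,\varphi(Q(s)-sy,y)\,dy=0.$$

Thus $Q'(s)$ is the conditional mean of $Y$. A second differentiation gives the known formula (Gourieroux et al., 2000)

$$Q''(s)=-\frac{A_s'(Q(s))}{p_s(Q(s))},\tag{3}$$

where $A_s$ and $p_s$ belong to the pair $(S+sY,Y)$.

Now fix linearly independent $x,v$, and put $Q(s)=q_\epsilon(x+sv)$. Add $\eta$ times an independent standard Gaussian vector to $(x\cdot\xi,v\cdot\xi)$, and call the resulting quantile $Q_\eta(s)$. Then $Q_\eta\to Q$ locally uniformly as $\eta\to0$.

Let $\eta_k\to0$ and $s_k\to s$. By Lemmas 1 and 2, the corresponding functions $\ln A$ are concave and converge locally uniformly to $\ln A_s$. Hence, by (3), the sequence $Q''_{\eta_k}(s_k)$ is bounded, and each of its limit points has the form

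$$-\frac{A_s(Q(s))}{p_s(Q(s))}\,d,\qquad D^+\ln A_s(Q(s))\le d\le D^-\ln A_s(Q(s)).\tag{4}$$

Suppose $\epsilon<\epsilon^*$. Then $Q(s)>\tau(x+sv,v)$ for all $s$, so $d\le0$ in (4). By compactness, $Q''_\eta\ge-o(1)$ uniformly on bounded intervals, and so $Q$ is convex. Thus $q_\epsilon$ is convex on every line that misses the origin, and by continuity it is convex. The case $\epsilon=\epsilon^*$ follows by taking a limit in $\epsilon$.

Suppose $\epsilon>\epsilon^*$. Choose $x,v$ with $q_\epsilon(x)<\tau(x,v)$. At $s=0$, the lower bound for $d$ in (4) is positive. Hence there is $\gamma>0$ such that $Q''_\eta(s)\le-\gamma$ for all small $\eta$ and $|s|$. It follows that $Q$ is strictly concave near $0$. ∎

The next theorem bounds $\tau$ using only the density of $x\cdot\xi$.

**Theorem 2.** *For every planar log-concave density and all $t_1<t_0$ in $J$,*

$$(t_0-t_1)\,D^+\ln A(t_0)\le\ln\frac{e^2p(t_0)}{3p(t_1)}.\tag{5}$$

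*Consequently, if $\epsilon\le1/2$ and $p_x(q_\epsilon(x))\le3e^{-2}\sup p_x$, then $\tau(x,v)\le q_\epsilon(x)$ for every $v$ linearly independent of $x$.*

*Proof.* By Lemmas 1 and 2, it suffices to prove (5) for regular $\varphi=e^{-V}$. We integrate the tangent inequality for $V$ along a monotone transport, a device used, for example, by Cordero-Erausquin (2002).

Translate $y$ so that $g=\varphi(t_0,\cdot)/p(t_0)$ is centered, and let $\sigma^2$ be its variance. Put

$$N(y)=y^2g(y)+2\int_y^\infty s\,g(s)\,ds.\tag{6}$$

Then $N>0$, $N'=y^2g'$ and $\int N=3\sigma^2$. Let $\nu$ be the probability measure with density $y^2g(y)/\sigma^2$. Let $T$ be the increasing map that carries $\nu$ to the density $\varphi(t_1,\cdot)/p(t_1)$, and put $R=T'N/(y^2g)$.

For $y\ne0$, the change of variables formula and $\ln z\le z-1$ give

$$V(t_1,T(y))-V(t_0,y)+\ln\frac{3p(t_1)}{p(t_0)}=\ln R+\ln\frac{3\sigma^2g}{N}\le R+\frac{3\sigma^2g}{N}-2.$$

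By convexity,

$$V(t_1,T(y))-V(t_0,y)\ge(t_1-t_0)\,\partial_tV(t_0,y)+(T(y)-y)\,\partial_yV(t_0,y).$$

Combine these two inequalities and integrate against $\nu$. Since $g$ is centered, $\mathbf E_\nu[\partial_tV]=-A'(t_0)/A(t_0)$. Integration by parts gives

$$\mathbf E_\nu[(T-y)\,\partial_yV]=-\sigma^{-2}\int(T-y)N'=\sigma^{-2}\int(T'-1)N=\mathbf E_\nu[R]-3.$$

To justify this, note that $T\in L^2(\nu)$ and that $\partial_yV$ grows at most linearly, so $TN'$ is integrable. Near either infinity, $|TN|$ is at most the corresponding tail integral of $|TN'|$. The boundary terms therefore vanish.

The terms $\mathbf E_\nu[R]$ cancel, and we obtain

$$(t_0-t_1)\frac{A'(t_0)}{A(t_0)}+\ln\frac{3p(t_1)}{p(t_0)}\le1+3\int\frac{y^2g^2}{N}\le2,$$

where the last step is Lemma 3. This proves (5).

For the consequence, (F3) shows that the density at the median is at least $\frac12\sup p_x$. Since $3e^{-2}<\frac12$, the point $t_0=q_\epsilon(x)$ lies strictly to the right of the modes. Let $t_1$ tend to a mode in (5). ∎

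**Remark 1.** The constant $3e^{-2}$ is optimal. For two independent standard exponential variables, take $x=(1,1)$ and $v=(1,0)$. Then $p(t)=te^{-t}$ and $A(t)=t^3e^{-t}/12$, so $\tau=3$ and $p(\tau)=3e^{-2}\sup p$.

**Corollary 2.1.** *Suppose that $x\cdot\xi$ has variance $\sigma^2$ and an $\ell$-Lipschitz density on $\mathbb R$. If $\epsilon\le\min\{1/2,\ 3/(8e^4\sigma^2\ell)\}$, then $\tau(x,v)\le q_\epsilon(x)$ for every $v$ linearly independent of $x$.*

*Proof.* The Lipschitz bound gives $p_x(q_\epsilon(x))^2\le2\ell\epsilon$, and (F1) gives $(\sup p_x)^2\ge1/(12\sigma^2)$. Apply Theorem 2. ∎

### 3.2. Independent symmetric and asymmetric distributions

For a log-concave variable $Z$ with density $f$, define its smallest mode and the mass above it by

$$m(Z)=\inf\{t:\ f\text{ is nonincreasing on }(t,\infty)\},\qquad a(Z)=\Pr\{Z>m(Z)\}.$$

Put

$$\alpha(\xi)=\min_j\min\{a(\xi_j),\,a(-\xi_j)\}.$$

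A symmetric variable has $a\ge1/2$. A triangular variable on $[l,r]$ with mode $m$ has $a=(r-m)/(r-l)$.

For $\kappa\ge1$, call $Z$ *$\kappa$-balanced* if

$$\mathbf E\,e^{\theta(Z-\mathbf EZ)}\le\mathbf E\,e^{-\kappa\theta(Z-\mathbf EZ)}\qquad\text{for all }\theta\in\mathbb R,\tag{7}$$

where infinite values are allowed. Call it *balanced* if (7) holds for some $\kappa$. Guzman et al. (2017) record which of $M(\theta)$ and $M(-\theta)$ is larger, where $M$ is the moment generating function. Condition (7) measures how far apart they are.

The condition persists when $\kappa$ increases, and it passes to linear combinations of independent variables. Symmetric variables are $1$-balanced. By Lemma 4, every bounded log-concave variable is balanced, and every variable whose density is concave on its support is $784$-balanced.

**Normalization.** Let $\xi$ have independent components, and fix linearly independent $x,v$. The inequality $\tau(x,v)\le q_\epsilon(x)$ is unaffected by centering $\xi$, by multiplying $x$ or $v$ by a positive number, or by adding a multiple of $x$ to $v$. We may therefore assume the following.

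- $S=x\cdot\xi=X+W$, where $X$ is a summand of largest variance. It is centered, with variance $1$ and density $f\le1$.
- $W$ is centered, with standard deviation $h\ge0$.
- $Y=v\cdot\xi$ is centered, with variance $1$, and $(W,Y)$ is independent of $X$.

For $t\in J$, we then have $p(t)=\mathbf Ef(t-W)$ and $A(t)=\min_c\mathbf E[(Y-c)^2f(t-W)]$. Let $c_t$ be the minimizer, and put $Z_t=Y-c_t$. For all $t,t'\in J$,

$$A(t)-A(t')\ge\mathbf E\big[Z_t^2\big(f(t-W)-f(t'-W)\big)\big],\qquad|c_t|\le\frac{\sup f}{p(t)}.\tag{8}$$

The density of $Z_t$ is at most $1$. Together with (F4) and the Cauchy–Schwarz inequality, this gives, for every event $E$,

$$\tfrac1{12}\Pr\{E\}^3\le\mathbf E[Z_t^2\mathbf 1_E]\le(C+|c_t|)^2\Pr\{E\}^{1/2}.\tag{9}$$

**Proposition 1.** *There is an absolute constant $C_1\ge400$ with the following property. Under this normalization, let $\epsilon\le1/400$. Then $\tau(x,v)\le q_\epsilon(x)$ in each of two cases:*

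*(i) $h\ge219\epsilon$;*

*(ii) all components are $\kappa$-balanced and $a(X)\ge C_1\kappa\epsilon$.*

*Proof.* (i) We split the summands into two groups whose standard deviations satisfy

$$\frac{\sigma_1\sigma_2}{\sigma_1^2+\sigma_2^2}\ge\frac23\min\Big\{h,\frac1{\sqrt2}\Big\}.$$

If $h\le1/\sqrt2$, use $X$ and $W$. Otherwise every summand carries less than $2/3$ of the variance. Adding summands in decreasing order of variance then produces a group whose share lies in $[1/3,2/3]$.

For log-concave densities $g_1,g_2$, the positive and negative parts of the measure $g_1'$ each have mass $\sup g_1$. Hence

$$\operatorname{Lip}(g_1*g_2)\le(\sup g_1)(\sup g_2).\tag{10}$$

By (F1), $\operatorname{Lip}(p)\le1/(\sigma_1\sigma_2)$. Corollary 2.1 therefore applies whenever $\epsilon\le\min\{h,1/\sqrt2\}/(4e^4)$. This holds because $4e^4<219$ and $4\sqrt2e^4<400$.

(ii) We may assume $h<219\epsilon$. Put $\delta=D\epsilon$, where $D$ is a large absolute constant, and put $C_1=21D+e$. Chebyshev's inequality gives

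$$\Pr\{|W|>\delta\}\le(219/D)^2.\tag{11}$$

Define $s$ by $\Pr\{X>s\}=e\epsilon$. By (F2), $\Pr\{S>s\}\ge\epsilon$, so $s\le q_\epsilon(x)$. Since $f\le1$,

$$s-m(X)\ge a(X)-e\epsilon\ge21\kappa\delta.\tag{12}$$

Suppose first that $f(s-\delta)\le1/20$. By (11) and (12), $p(t)\le1/10$ for all $t\ge s$. Also $h^2<1/3$, so (F1) gives $\sup p\ge1/4$. Since $1/10<3e^{-2}/4$, Theorem 2 applies.

Now suppose that $f(s-\delta)>1/20$. We have $f(s+\delta)\le e\epsilon/\delta\le1/40$. Put $t=s-4\delta$ and $d(w)=f(t-w)-f(s-w)$. By (12),

$$d\ge\tfrac1{40}\ \text{ on }[-3\delta,-\delta],\qquad d\ge0\ \text{ on }(-\infty,17\kappa\delta),\qquad d\ge-1\ \text{ everywhere}.$$

Moreover, $p(t)\ge\frac1{20}\Pr\{|W|\le\delta\}\ge\frac1{40}$, so $|c_t|\le40$.

Let $u=\Pr\{W<-\delta\}$, which is small by (11). By (F2),

$$\Pr\{W<-r\}\le(eu)^{r/\delta}\qquad(r\ge\delta).$$

In particular, $\Pr\{-3\delta\le W\le-\delta\}\ge u/2$. If $u>0$, put $\lambda=\ln(1/(eu))/(2\delta)$. Integrating the tail bound gives

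$$\mathbf Ee^{-\lambda W}\le e^{\lambda\delta}+\int_\delta^\infty\lambda e^{-\lambda r}\,dr\le2e^{\lambda\delta}.$$

Markov's inequality and (7), with $\theta=\lambda/\kappa$, now give

$$\Pr\{W\ge17\kappa\delta\}\le2e^{-16\lambda\delta}=2(eu)^8.$$

If $u=0$, the same bound follows by letting $\lambda\to\infty$. From (8) and (9),

$$A(t)-A(s)\ge\frac{(u/2)^3}{480}-\sqrt2\,(C+40)^2(eu)^4.$$

By (11), the right side is nonnegative once $D$ is large enough. Hence $\tau\le s\le q_\epsilon(x)$. ∎

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every $n\ge2$ and all independent $\kappa$-balanced log-concave variables $\xi_1,\dots,\xi_n$,*

$$c\,\frac{\alpha(\xi)}{\kappa}\le\epsilon^*(\xi)\le\alpha(\xi).$$

*The upper bound does not require balance.*

*Proof.* The lower bound follows from Proposition 1(ii), with $c=1/C_1$. For the upper bound, take $x=\pm e_j$ and $v=e_k$ with $k\ne j$. Then $A$ is a multiple of $p_x$, so $\tau=m(\pm\xi_j)$. ∎

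Thus, if each density is symmetric or concave on its support, $\epsilon^*$ equals $\alpha$ up to an absolute factor. In general the factor $1/\kappa$ is necessary.

**Example 1.** Let $0<\alpha\le1/4$ and $\kappa\ge784$. Define $r$ by $2r/(1+r)=\alpha$. Let $X$ have density $M\min\{1,(1+t)/(1-r)\}$ on $[-1,0]$, so that $Mr=\alpha$. Let $Z=\Gamma-\Gamma'/\kappa$, where $\Gamma,\Gamma'$ are independent gamma variables of shape $2$ and scale $1$. Take $\xi=(X,Z,G)$ with independent components and $G$ normal.

Let $\psi$ be the centered cumulant generating function of $\Gamma$. That of $Z$ is $\psi(\theta)+\psi(-\theta/\kappa)$, so $Z$ is $\kappa$-balanced. After rescaling, the density of $Z$ is proportional to $(1+|t|)e^{\beta t-|t|}$, where $\beta=(\kappa-1)/(\kappa+1)$. Its mode is unique, and the mass above it is $(1+\beta)^2e^{-\beta}/2\in[1/2,2/e]$. Hence all three components are $\kappa$-balanced, and $\alpha(\xi)=\alpha$.

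Let $k_h$ be the density of $hZ$. For $-r<t<0$, the density $p$ of $X+hZ$ satisfies

$$p'(t)=\frac M{1-r}\Pr\{t+r<hZ<t+1\}-Mk_h(t).$$

As $h\to0$, the two terms are $e^{-(t+r+o(1))/h}$ and $e^{-(\kappa|t|+o(1))/h}$. So $p'(t)>0$ for small $h$ whenever $|t|>r/(1+\kappa)$. Taking $x=(1,h,0)$ and $v=e_3$ in (2) gives $\epsilon^*\le\alpha/(1+\kappa)$.

For triangular distributions, the criterion at small levels is exact.

**Theorem 4.** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $\xi_1,\dots,\xi_n$ be independent, each either triangular or symmetric log-concave. For $\epsilon\le\epsilon_0$, an exact uncertainty set exists if and only if $\epsilon\le\alpha(\xi)$. In particular, $\epsilon^*(\xi)=\alpha(\xi)$ whenever $\alpha(\xi)\le\epsilon_0$.*

*Proof.* Necessity is part of Theorem 3. Let $\epsilon\le\min\{\alpha,\epsilon_0\}$, fix $x,v$, and put $a=a(X)$. All components are $784$-balanced. By Proposition 1, it remains to treat the case

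$$h<219\epsilon,\qquad\epsilon\le a<784\,C_1\epsilon.$$

The choice of $\epsilon_0$ makes $a$ and $h$ as small as we need. In particular $a<1/2$, so $X$ is triangular.

Translate $X$ and rescale $S$ so that $X$ has mode $0$ and support $[a-1,a]$. Now $\sup f=2$. The rescaling decreases $h$, so $h\le219a$. If $h=0$, then $\tau=0\le q_\epsilon(x)$. Otherwise, put $t=-h/8$.

For every real $z$, we have $\Pr\{X>z\}\ge a-2z-2z^2$. Hence, for small $h$,

$$\Pr\{S>t\}\ge a+h/4-2(t^2+h^2)\ge a\ge\epsilon,$$

so $t\le q_\epsilon(x)$.

Next, $f\ge1$ on $[-1/4,0]$. Therefore $p(t)\ge\Pr\{0\le W\le1/8\}\ge1/4$ for small $h$. It follows that $|c_t|\le8$ and $\mathbf EZ_t^2\le65$. The slope of $f$ is $-2/a$ on $(0,a)$ and at most $4$ elsewhere. Letting $t'\downarrow t$ in (8) gives

$$D^+A(t)\le260-\frac2a\,\mathbf E\big[Z_t^2\mathbf 1_{\{t-a<W<t\}}\big].$$

By (F1) and (F2), both tails of $W$ exceed $1/10$ at every point of $[-h/4,0]$. By (F3), its density there is at least $1/(35h)$. Since $a\ge h/219$, the event $\{t-a<W<t\}$ has probability at least $1/(35\cdot219)$. By (9), the expectation is at least a positive absolute constant. Thus $D^+A(t)<0$ for small $a$, and $\tau\le t\le q_\epsilon(x)$. ∎

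We now drop the assumption of balance. Call a density *monotone* if it is nondecreasing or nonincreasing on the interior of its support, and define *strictly monotone* in the same way. The uniform density is monotone but not strictly monotone. For a family $\mathcal F$ of densities, an *$\mathcal F$-vector* has at least two components, independent and with densities in $\mathcal F$.

**Theorem 5.** *For a finite family $\mathcal F$ of log-concave densities on $\mathbb R$, the following are equivalent.*

*(a) There is $\epsilon_{\mathcal F}>0$ such that every $\mathcal F$-vector, of any dimension, has an exact uncertainty set at every level $\epsilon\le\epsilon_{\mathcal F}$.*

*(b) Every three-dimensional $\mathcal F$-vector has an exact uncertainty set at some level.*

*(c) Either no member of $\mathcal F$ is monotone, or all members are balanced and none is strictly monotone.*

*Proof.* Clearly (a) implies (b).

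*(c) implies (a).* A log-concave variable $Z$ has $\min\{a(Z),a(-Z)\}=0$ exactly when its density is strictly monotone. The second alternative in (c) is therefore covered by Theorem 3.

Suppose that no member is monotone. Only finitely many normalized densities $f$ of $X$ can occur. For each, fix $t_1<t_2$ in the interior of its support with $f(t_1)>f(t_2)$. Choose $\gamma,\delta>0$ such that $f(t_1-w)-f(t_2-w)\ge\gamma$ for $|w|\le\delta$.

If $h\le\delta/2$, then $p(t_1)\ge\gamma/2$, so $|c_{t_1}|\le2/\gamma$. By (8), (9) and $\mathbf EZ_{t_1}^2\ge1$,

$$A(t_1)-A(t_2)\ge\gamma-(1+\gamma)(C+2/\gamma)^2\,h/\delta.$$

This is positive when $h$ is below some $h_{\mathcal F}>0$. In that case $\tau\le t_2$, while $\Pr\{S>t_2\}\ge\Pr\{X>t_2\}/e$. When $h\ge h_{\mathcal F}$, apply Proposition 1(i). Hence (2) is bounded below by a positive number depending only on $\mathcal F$.

*(b) implies (c).* A strictly monotone member gives $\epsilon^*=0$ by Theorem 3. It remains to exclude a family containing both a monotone variable $X$ and an unbalanced variable $Z$, possibly with the same density.

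Reflections and translations of components do not change $\epsilon^*$. We may thus assume that the density $f$ of $X$ is nondecreasing on its support, which has right endpoint $0$, and that $Z$ is centered. By Lemma 4(ii), after reflecting $Z$ if necessary, for every $k$ there are arbitrarily large $s$ with

$$\Pr\{Z>ks\}>\Pr\{Z<-s\}.\tag{13}$$

Fix a small $\delta>0$ and put $d(w)=f(-\delta-w)-f(-2\delta-w)$. Then $d\ge0$ on $(-\delta,\infty)$, and

$$\int_0^\infty d=\int_{-2\delta}^{-\delta}f>0.$$

As $d$ has finitely many discontinuities, $d\ge\gamma>0$ on some interval $[r_1,r_2]$ with $0<r_1<r_2$.

Apply (13) with $k=r_2/\delta$, and put $h=\delta/s$. The density $p$ of $X+hZ$ satisfies

$$p(-\delta)-p(-2\delta)=\mathbf E\,d(hZ)\ge\gamma\Pr\{hZ>r_1\}-(\gamma+\sup f)\Pr\{hZ>r_2\}.$$

By (F2), the ratio of the second probability to the first tends to $0$ with $h$. So $p(-\delta)>p(-2\delta)$ along a sequence $h\to0$.

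Adjoin any third independent component from $\mathcal F$, and take $x=(1,h,0)$ and $v=e_3$. Then $A$ is a multiple of $p$, so $\tau\ge-2\delta$. Letting $h\to0$ gives $\epsilon^*\le\Pr\{X>-2\delta\}$. Since $\delta$ is arbitrary, $\epsilon^*=0$, and Theorem 1 contradicts (b). ∎

**Example 2.** Condition (c) holds for any finite collection of normal and Gumbel densities together with gamma, Weibull and beta densities whose shape parameters exceed one. It also holds for any finite collection of uniform, normal and raised cosine densities together with triangular densities having interior modes. It fails for the exponential density. It also fails for a uniform density combined with a log-concave gamma density, because the latter is not balanced.

For Lipschitz densities, we can give an explicit level.

**Theorem 6.** *Let $\xi_1,\dots,\xi_n$ be independent, with variances $\sigma_j^2$ and log-concave densities $f_j$ that are Lipschitz on $\mathbb R$. If $\sigma_j^2\operatorname{Lip}(f_j)\le L$ for all $j$, then $\epsilon^*(\xi)\ge1/(309L)$.*

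*Proof.* For $x_j\ne0$, let $1/b_j$ be the Lipschitz constant of the density of $x_j\xi_j$. Then $B=\sum b_j\ge\sigma^2/L$, where $\sigma^2=\operatorname{Var}(x\cdot\xi)$.

If some $b_j\ge2B/3$, then $\operatorname{Lip}(p_x)\le3/(2B)$. Otherwise, split the summands into two groups whose totals $B_1,B_2$ lie in $[B/3,2B/3]$. Lemma 5 and (10) give

$$\operatorname{Lip}(p_x)\le(B_1B_2)^{-1/2}\le\frac3{\sqrt2\,B}.$$

In both cases $\sigma^2\operatorname{Lip}(p_x)\le3L/\sqrt2$. Apply Corollary 2.1, noting that $4\sqrt2\,e^4<309$. ∎

## 4. Implementation

Suppose that each constraint of a linear model is imposed at a level no greater than its critical level. By Theorem 1, the chance-constrained model is then a convex program, identical to the robust counterpart over the sets $U_\epsilon$. Each constraint value $q_\epsilon(x)$ is a one-dimensional quantile, which can be estimated by sampling.

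Above the critical level, the problem is hard even for a fixed distribution.

**Proposition 2.** *Fix a log-concave $\xi$ and a level $\epsilon\in(\epsilon^*(\xi),1)$. Consider systems of rational linear inequalities and constraints $\Pr\{x_i(z)\cdot\xi>b_i(z)\}\le\epsilon$, where $x_i$ and $b_i$ are rational affine functions of continuous variables $z$. Deciding their feasibility is NP-hard.*

*Proof.* By Theorem 1, $q_\epsilon$ rises above one of its chords. Restrict to a component of the set where it does so. This gives affine functions $x(z),b(z)$ on $[0,1]$ such that $\phi(z)=q_\epsilon(x(z))-b(z)$ vanishes at the endpoints and is positive between them. Raise $b$ slightly and approximate the data by rationals. We obtain $\phi(0)<0$, $\phi(1)<0$ and $\phi>0$ on $[1/4,3/4]$.

Given a 3-SAT formula, impose $0\le z_i\le1$ and $\phi(z_i)\le0$ for each variable. Represent literals by $z_i$ and $1-z_i$, and require the literals of each clause to sum to at least $1$.

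A satisfying assignment is feasible. Conversely, at a feasible point each clause has a literal of value at least $1/3$, and hence greater than $3/4$. Rounding gives a satisfying assignment. ∎

## 5. Comparison of uncertainty sets

The quantity $\sigma^2\operatorname{Lip}(f)$ in Theorem 6 is below $0.242$ for the normal distribution and below $0.206$ for the raised cosine distribution. For a triangular distribution with mass $\alpha\le1/2$ on its shorter side, it equals $(1-\alpha+\alpha^2)/(9\alpha)$. Any number of independent parameters of these types, with $\alpha\ge0.28$, therefore have an exact set at every level $\epsilon\le0.01$.

Example 4 of Guzman et al. (2017) uses the triangular distribution on $[-1,7/8]$ with mode $1/8$. It has $\alpha=0.4$ and $\sigma^2=19/128$, so Theorems 3 and 6 give

$$0.015<\epsilon^*\le0.4\qquad\text{for all }n\ge2.$$

Table 1 compares the protection terms $\sup_{u\in U}u\cdot x$ for this distribution. The first row consists of two triangular quantiles and a normal quantile, the latter by the central limit theorem. The other rows follow because a safe set must dominate the first row in every direction. They apply to every valid method of sizing these sets.

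**Table 1.** Rounded protection terms at $\epsilon=0.01$ as $n\to\infty$. Boxes and balls are centered at the mean.

| Uncertainty set | $x=e_1$ | $x=-e_1$ | $x=n^{-1/2}(1,\dots,1)$ |
|---|---|---|---|
| Exact set $U_\epsilon$ | $0.756$ | $0.855$ | $0.896$ |
| Any safe box | $\ge0.855$ | $\ge0.855$ | $\ge0.855\sqrt n$ |
| Any safe Euclidean ball | $\ge0.896$ | $\ge0.896$ | $\ge0.896$ |

## 6. Conclusion

For a linear constraint with log-concave parameters, robust optimization can be made free of conservatism exactly up to a critical level. For independent balanced parameters, the marginal modes determine this level up to a factor of order $\kappa$. For finite families of marginals, Theorem 5 decides whether a positive dimension-free level exists.

We have proved $\epsilon^*=\alpha$ for triangular parameters only when $\alpha$ is small, and we leave the general case open. Our negative results concern exactness for all coefficient vectors. A particular model, for example one with sign restrictions, may remain convex above $\epsilon^*$.

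## Appendix A. Lemmas for the theorems in Section 3

**Lemma 1.** *Suppose that planar log-concave densities $\varphi_k$ converge weakly to a log-concave density $\varphi$. Then $p_k(t)\to p(t)$ and $A_k(t)\to A(t)$ for every $t\in J$.*

*Proof.* The densities converge at every point off the boundary of the support of $\varphi$. They are also eventually dominated by one function $Ke^{-\gamma|z|}$ (Cule and Samworth, 2010, Proposition 2 and its proof). The line over $t\in J$ meets this boundary in at most two points. Apply dominated convergence to $\int y^i\varphi_k(t,y)\,dy$ for $i=0,1,2$. ∎

The proof of the next lemma splits each section into two log-concave parts, in the spirit of Meyer and Reisner (1991).

**Lemma 2.** *For every planar log-concave density, $A$ is log-concave on $J$.*

*Proof.* By Lemma 1, we may assume that $\varphi$ is regular. By Prékopa's theorem, the two functions

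$$G_\pm(t,c)=\int(y-c)_\pm^2\,\varphi(t,y)\,dy$$

are jointly log-concave in $(t,c)$. Put $G=G_++G_-$.

Fix $t_0,t_1$ and $0<\lambda<1$, and put $t=(1-\lambda)t_0+\lambda t_1$. As $c$ runs through $\mathbb R$, the ratio $G_+(t_i,c)/G(t_i,c)$ decreases strictly and continuously from $1$ to $0$. Let $c_i(\rho)$ be the point where it equals $\rho$.

The function $c(\rho)=(1-\lambda)c_0(\rho)+\lambda c_1(\rho)$ maps $(0,1)$ onto $\mathbb R$. Choose $\rho$ so that $c(\rho)$ minimizes $G(t,\cdot)$. Applying log-concavity to $G_+$ and $G_-$ separately gives

$$A(t)=G(t,c(\rho))\ge\big(\rho+(1-\rho)\big)\,G(t_0,c_0(\rho))^{1-\lambda}G(t_1,c_1(\rho))^\lambda\ge A(t_0)^{1-\lambda}A(t_1)^\lambda.\qquad∎$$

**Lemma 3.** *Let $g$ be a positive, smooth, centered log-concave density on $\mathbb R$, and define $N$ by (6). Then $\int y^2g^2/N\le1/3$.*

*Proof.* Put $K(y)=\int_y^\infty s\,g(s)\,ds$, $\rho=y^2g/N\in[0,1]$ and $\lambda=-g'/g$. Since $N'=y^2g'$,

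$$\big(yg(\rho-1)\big)'=(3\rho-1)g-yg'(1-\rho)^2.$$

Integrating over $\mathbb R$ gives

$$1-3\int\rho g=\int yHg,\qquad H=\lambda\,(2K/N)^2.$$

By reflection, assume that $g$ has a mode $m\le0$. The integrand $yHg$ is nonnegative on $(-\infty,m]$, so it suffices to show that its integral over $[m,\infty)$ is nonnegative.

Pair $y_-\in[m,0]$ with the point $y_+\ge0$ at which $K(y_+)=K(y_-)$. Since $g$ is nonincreasing on $[m,\infty)$,

$$\tfrac12y_+^2g(y_+)\le\int_0^{y_+}s\,g(s)\,ds=\int_{y_-}^0|s|\,g(s)\,ds\le\tfrac12y_-^2g(y_-).$$

Hence $N(y_+)\le N(y_-)$. Also $\lambda(y_+)\ge\lambda(y_-)\ge0$, so $H(y_+)\ge H(y_-)$. Substituting $k=K(y)$ on each side of $0$ gives

$$\int_m^\infty yHg=\int_0^{K(0)}H(y_+(k))\,dk-\int_{K(m)}^{K(0)}H(y_-(k))\,dk\ge0.\qquad∎$$

**Lemma 4.** *Let $Z$ be centered and log-concave, with standard deviation $\sigma$.*

*(i) If $|Z|\le B\sigma$ with $B\ge3$, then $Z$ is $16B^2$-balanced. If the density is concave on its support, one may take $B=7$.*

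*(ii) Suppose that, for some $k\ge1$ and all large $s$, we have $\Pr\{Z>ks\}\le\Pr\{Z<-s\}$ and $\Pr\{Z<-ks\}\le\Pr\{Z>s\}$. Then $Z$ is balanced.*

*Proof.* Suppose first that, for some $K\ge1$,

$$\Pr\{|Z|>Ks\}\le K\min\{\Pr\{Z>s\},\Pr\{Z<-s\}\}\qquad\text{for all }s>0.\tag{14}$$

Let $\Phi(z)=e^z-1-z$. Then $0\le\Phi(z)\le\Phi(|z|)$, and $K\Phi(z)\le\Phi(Kz)$ for $z\ge0$. Integrating (14) gives

$$\mathbf E\Phi(\theta Z)\le\mathbf E\Phi(|\theta Z|)\le K\,\mathbf E\Phi\big(K(-\theta Z)_+\big)\le\mathbf E\Phi(-K^2\theta Z).$$

Since $Z$ is centered, it is $K^2$-balanced.

(i) By (F1) and (F2), both tails in (14) exceed $1/10$ when $s\le\sigma/4$. So (14) holds with $K=4B$. A concave density on an interval of length $w$ is at most $2/w$, and (F1) then gives $w\le2\sqrt{12}\,\sigma<7\sigma$.

(ii) By (i), we may assume that $Z$ is unbounded. The hypothesis then makes both tails positive at every $s$. For large $s$, (14) holds with any $K\ge\max\{k,2\}$. Increasing $K$ covers the remaining values of $s$. ∎

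The last lemma uses the sharp Young inequality in the manner of Bobkov and Chistyakov (2015).

**Lemma 5.** *If $f_j$ is a probability density on $\mathbb R$ with Lipschitz constant $1/b_j$, then $\sup(f_1*\dots*f_k)\le(\sum_jb_j)^{-1/2}$.*

*Proof.* An $\ell$-Lipschitz density $f$ with distribution function $F$ satisfies $f^2\le2\ell\min\{F,1-F\}$. This proves the case $k=1$. For $r>1$, it also gives

$$\int f^r\le\int_0^1(\ell s)^{(r-1)/2}\,ds=\frac{2\ell^{(r-1)/2}}{r+1}\le\frac{\ell^{(r-1)/2}}{\sqrt r}.$$

For $k\ge2$, put $B=\sum b_j$, $\lambda_j=b_j/B$ and $1/r_j=1-\lambda_j$. Since $\sum\lambda_j=1$, the sharp Young inequality (Beckner, 1975) states that

$$\|f_1*\dots*f_k\|_\infty^2\le\prod_jr_j^{1/r_j}\lambda_j^{\lambda_j}\|f_j\|_{r_j}^2.$$

By the preceding estimate, the right side is at most $\prod_j(\lambda_j/b_j)^{\lambda_j}=1/B$. ∎
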